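# A SHORT PROOF OF UNIFORM ERGODICITY FOR THE GIBBS SAMPLER IN THE AUTOPSY MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doss, Huffer and Lawson (1997) introduced a Gibbs sampler for two-component parallel systems in which only the system failure times are observed and the component distributions have mixtures of Dirichlet processes as priors. They proved that it is uniformly ergodic when the failure times are distinct and positive and the prior satisfies positivity and continuity conditions on a compact set of parameters. We give a short proof of this theorem under the same hypotheses. Each cycle of the sampler dominates a fixed multiple of one of finitely many product measures, and each of these is carried by states from which the next cycle dominates the same one. This yields Doeblin's condition for two cycles, with an explicit constant and without a coupling.

## 1. Introduction and summary

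Suppose that $n$ copies of a parallel system of order 2 are run to failure. The components of copy $i$ have lifelengths $X_i$ and $Y_i$, and only $m_i=X_i\vee Y_i$ is recorded. This is the simplest redundant case of the autopsy model. Doss, Huffer and Lawson (1997), hereafter DHL, put mixtures of Dirichlet processes on the two lifelength distributions. They explore the posterior with a Gibbs sampler that updates the mixing parameters and then each pair $(X_i,Y_i)$ in turn. Their Theorem 1 says that, for distinct positive $m_i$ and under regularity conditions on the prior, the sampler converges geometrically and uniformly in the starting state.

The difficulty comes from ties. If some other $Y_l$ currently equals $m_i$, the update of system $i$ may be forced to set $Y_i=m_i$. If some other $X_l$ equals $m_i$, it may be forced to set $X_i=m_i$. DHL give an example in which, for this reason, the laws after one cycle from two different states are mutually singular. Their proof therefore follows two copies of the chain through two cycles. It builds both copies from a common array of uniform variables by means of three simulation functions, and it controls $2(n+1)$ successive events through six auxiliary facts.

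Our argument is as follows. Write the update of a system as a single unnormalized measure, and bound its mass crudely. One sees that the update dominates a multiple of the following move: put one lifelength at $m_i$ and draw the other uniformly below $m_i$. The lifelength put at $m_i$ can be taken to be $X_i$ unless another $Y_l$ equals $m_i$. Since these moves create no ties, the obstructed systems can be read off from the state at the start of the cycle, and none is obstructed at the end. One inequality, used twice, then gives the theorem.

Section 2.1 describes the algorithm, and Section 2.2 states and proves the theorem. So that nothing rests on the lemmas of DHL, Section 2.3 checks that the posterior is stationary, which they take as given. Section 2.4 shows that, under the same hypotheses, the bound persists when their accelerating step is added after every cycle.

We close this section with the related work. The only earlier proof of the theorem that we know is that of DHL. The idea of spending one cycle on continuous draws, in order to clear the atoms at the $m_i$, is theirs. They also point out that Doeblin's condition is the usual route to such results, although they chose a coupling instead. That condition is classical; see Roberts and Rosenthal (2004). Gibbs sampling through the Pólya urn goes back to Escobar (1994). Petrone, Roberts and Rosenthal (1998) prove uniform ergodicity for samplers of this kind in Dirichlet process mixture models, where the updates are also partly discrete and partly continuous. We claim no novelty for the device of keeping only the continuous part of such an update. What is added here is the one-cycle bound (2.8), which replaces the whole coupling construction.

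## 2. The algorithm and its convergence

Inequalities between measures are meant setwise. We write $A|_E$ for the restriction of $A$ to $E$, without renormalization.

### 2.1. Description of the sampler

Let $\nu$ and $\mu$ be probability measures on $\Theta\subset\mathbb R^{d_1}$ and $\Psi\subset\mathbb R^{d_2}$. Let $\alpha_\theta$ and $\beta_\psi$ be finite nonnull measures on $[0,\infty)$ with continuous densities $\alpha'_\theta$ and $\beta'_\psi$. In the model, $\theta\sim\nu$; given $\theta$, $F$ is a Dirichlet process with parameter $\alpha_\theta$; and given $F$, the $X_i$ are iid from $F$. The $Y_i$ are generated independently, in the same way, from $\mu$ and $\beta_\psi$. Given the data $m_1,\dots,m_n$, put $M=\max_i m_i$. The state space is
$$
D=\{\mathbf s=(\theta,\psi,\mathbf x,\mathbf y):\ \theta\in\Theta,\ \psi\in\Psi,\ x_i,y_i\ge0,\ x_i\vee y_i=m_i\text{ for all }i\}.
$$

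If $\mathbf x$ has distinct values $\mathbf z=(z_1,\dots,z_k)$, with multiplicities $n_1,\dots,n_k$, set
$$
p_\theta(\mathbf x)=\frac{\prod_{j=1}^k (n_j-1)!\,\alpha'_\theta(z_j)}{\prod_{l=0}^{n-1}(\alpha_\theta(\mathbb R)+l)},\qquad
\nu_{\mathbf x}(d\theta)\propto p_\theta(\mathbf x)\,\nu(d\theta).\tag{2.1}
$$
The probability measure $\nu_{\mathbf x}$ is the posterior of $\theta$ given $\mathbf X=\mathbf x$ [Antoniak (1974)]. When $\nu$ has a density $\nu'$, the density of $\nu_{\mathbf x}$ is $\nu'_{\mathbf x}(\theta)=f_k(\mathbf z,\theta)$, where
$$
f_k(\mathbf z,\theta)=c_k(\mathbf z)\,\nu'(\theta)\,\frac{\prod_{j=1}^k\alpha'_\theta(z_j)}{\prod_{l=0}^{n-1}(\alpha_\theta(\mathbb R)+l)},\qquad \mathbf z\in[0,M]^k,
$$
and $c_k(\mathbf z)$ is the normalizing constant. Define $q_\psi(\mathbf y)$, $\mu_{\mathbf y}$ and $g_k$ likewise from $\beta_\psi$ and $\mu$.

One cycle consists of the following steps, each using the current values of all the variables.

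*Step 0.* Draw $\theta\sim\nu_{\mathbf x}$ and $\psi\sim\mu_{\mathbf y}$ independently.

*Step $i$, for $i=1,\dots,n$.* Put $A=\alpha_\theta+\sum_{l\ne i}\delta_{x_l}$ and $B=\beta_\psi+\sum_{l\ne i}\delta_{y_l}$, and let
$$
(u,v)=\begin{cases}\big(A(\{m_i\}),\,B(\{m_i\})\big),&\text{if }A(\{m_i\})+B(\{m_i\})>0,\\ \big(\alpha'_\theta(m_i),\,\beta'_\psi(m_i)\big),&\text{otherwise.}\end{cases}
$$
Draw $(x_i,y_i)$ from the probability measure proportional to
$$
K_i=u\,\delta_{m_i}\otimes B|_{[0,m_i]}+v\,A|_{[0,m_i)}\otimes\delta_{m_i}.\tag{2.2}
$$

This is the algorithm of DHL. The first term of (2.2) collects their cases with probabilities $p_2,p_4,p_5$, the second collects those with probabilities $p_1,p_3$, and the normalizations of $A$ and $B$ cancel. If $K_i=0$, any measurable rule that keeps the chain in $D$ may be used. This has posterior probability zero and does not occur at the states used in the proof below.

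### 2.2. Uniform ergodicity

Let $P$ be the transition kernel of one cycle, and let $\pi$ be the posterior distribution of the state. As for any Gibbs sampler, $\pi P=\pi$; the details are in Section 2.3.

**THEOREM 1** (Doss, Huffer and Lawson). *Assume the following.*

(i) *The numbers $m_1,\dots,m_n$ are distinct and positive.*

(ii) *There are compact sets $\Gamma_1\subset\Theta$ and $\Gamma_2\subset\Psi$, with $\nu(\Gamma_1)>0$ and $\mu(\Gamma_2)>0$, such that $\alpha'_\theta(t)$ is positive and jointly continuous on $\Gamma_1\times[0,M]$, and $\beta'_\psi(t)$ is positive and jointly continuous on $\Gamma_2\times[0,M]$.*

(iii) *The priors $\nu$ and $\mu$ are absolutely continuous. For $k=1,\dots,n$, the functions $f_k$ and $g_k$ are positive and continuous on $[0,M]^k\times\Gamma_1$ and $[0,M]^k\times\Gamma_2$, respectively.*

*Then there is $\lambda>0$ such that*
$$
\sup_{\mathbf s\in D,\ C\text{ Borel}}|P^j(\mathbf s,C)-\pi(C)|<e^{-\lambda j}\qquad\text{for all }j\ge2.\tag{2.3}
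$$

We first recall why it is enough to find $\varepsilon>0$ and a probability measure $\rho$ with
$$
P^2(\mathbf s,\cdot)\ge\varepsilon\rho\qquad\text{for all }\mathbf s\in D.\tag{2.4}
$$
For bounded measurable $h$, let $\operatorname{osc}h=\sup h-\inf h$. Then $\operatorname{osc}Ph\le\operatorname{osc}h$. Also $\operatorname{osc}P^2h\le(1-\varepsilon)\operatorname{osc}h$, since $P^2(\mathbf s,\cdot)-\varepsilon\rho$ is a positive measure of mass $1-\varepsilon$. By stationarity, $\pi(C)$ is an average of the function $P^j(\cdot,C)$. So for $j\ge2$ the left side of (2.3) is at most
$$
(1-\varepsilon)^{\lfloor j/2\rfloor}<e^{-\varepsilon\lfloor j/2\rfloor}\le e^{-\varepsilon j/3},
$$
and $\lambda=\varepsilon/3$ will do.

**PROOF OF THEOREM 1.** Let $\Gamma=\Gamma_1\times\Gamma_2$. Its Lebesgue measure $|\Gamma|$ is finite, and is positive by (ii) and (iii). By compactness there are constants $0<a\le1$ and $b\ge n$ such that
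$$
a\le\alpha'_\theta(t),\,\beta'_\psi(t)\le b\qquad\text{and}\qquad \nu'_{\mathbf x}(\theta),\,\mu'_{\mathbf y}(\psi)\ge a\tag{2.5}
$$
for all $(\theta,\psi)\in\Gamma$, $t\in[0,M]$ and $\mathbf x,\mathbf y\in[0,M]^n$. (For the last two bounds, minimize the finitely many functions $f_k$ and $g_k$.) Let $U_0$ be the uniform distribution on $\Gamma$, and let $U_i$ be the uniform distribution on $I_i=(0,m_i)\setminus\{m_1,\dots,m_n\}$. Put
$$
\eta_0=a^2|\Gamma|,\qquad \eta_i=\frac{a^2m_i}{2b^2(M+1)}\quad(1\le i\le n),\qquad \eta=\eta_0\eta_1\cdots\eta_n.
$$

*One step.* By (2.5), from any state,
$$
\text{the law drawn from in Step 0}\ \ge\ \eta_0U_0.\tag{2.6}
$$
Now consider Step $i\ge1$ when $(\theta,\psi)\in\Gamma$. We have $u,v\le b$, while $A$ and $B$ each give $[0,m_i]$ mass at most $bM+n\le b(M+1)$. Hence $K_i$ has mass at most $2b^2(M+1)$. Moreover, $A$ and $B$ both dominate $am_iU_i$. If $m_i$ is not an atom of $B$, then $u$ is either a positive integer or $\alpha'_\theta(m_i)$, so $u\ge a$. If $m_i$ is an atom of $B$, then $v\ge1\ge a$. Keeping the corresponding term of (2.2), we get
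$$
\text{the law drawn from in Step }i\ \ge\
\begin{cases}\eta_i\,\delta_{m_i}\otimes U_i,&\text{if }y_l\ne m_i\text{ for all }l\ne i,\\ \eta_i\,U_i\otimes\delta_{m_i},&\text{otherwise.}\end{cases}\tag{2.7}
$$

*One cycle.* For $J\subset\{1,\dots,n\}$, let $\rho_J$ be the product probability measure on $D$ under which $(\theta,\psi)\sim U_0$ and
$$
(x_i,y_i)\sim\delta_{m_i}\otimes U_i\ \text{ for }i\notin J,\qquad (x_i,y_i)\sim U_i\otimes\delta_{m_i}\ \text{ for }i\in J.
$$
For $\mathbf s\in D$, let $J(\mathbf s)=\{i:\ y_l=m_i\text{ for some }l>i\}$.

Run a cycle from $\mathbf s$, retaining at each step only the part of its law on the right of (2.6) or (2.7). When Step $i$ is reached, $(\theta,\psi)\in\Gamma$. Each $y_l$ with $l<i$ lies in $I_l\cup\{m_l\}$, and so differs from $m_i$ by (i). Each $y_l$ with $l>i$ still has its initial value. Thus, whatever values have been drawn, the second case of (2.7) occurs exactly when $i\in J(\mathbf s)$. Multiplying the $n+1$ bounds gives
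$$
P(\mathbf s,\cdot)\ge\eta\,\rho_{J(\mathbf s)}\qquad\text{for all }\mathbf s\in D.\tag{2.8}
$$

*Two cycles.* For any $J$, $\rho_J$-almost every state $\mathbf s'$ has $y'_l\in I_l\cup\{m_l\}$ for all $l$, and therefore has $J(\mathbf s')=\varnothing$. Using (2.8) twice,
$$
P^2(\mathbf s,\cdot)\ge\eta\int\rho_{J(\mathbf s)}(d\mathbf s')\,P(\mathbf s',\cdot)\ge\eta^2\rho_\varnothing .
$$
This is (2.4), and (2.3) holds with $\lambda=\eta^2/3$. $\square$

### 2.3. Details on the posterior distribution

We verify, under (i)–(iii), that the steps of Section 2.1 draw from the full conditional distributions of $\pi$.

Given $\theta$ and $X_1,\dots,X_{i-1}$, the law of $X_i$ is proportional to $\alpha_\theta+\sum_{l<i}\delta_{X_l}$ [Blackwell and MacQueen (1973)]. Multiplying these laws shows that, on the event that $\mathbf X$ has a prescribed set of ties, its distinct values have Lebesgue density $p_\theta(\mathbf x)$. The same holds for $\mathbf Y$ with $q_\psi$. Almost surely no value occurs in both vectors.

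By the *pattern* of $(\mathbf x,\mathbf y)$ we mean the ties within $\mathbf x$, the ties within $\mathbf y$, and the record of which of $x_i,y_i$ is larger for each $i$. On each of the finitely many patterns, the distinct values serve as coordinates. When the $n$ maxima are distinct, they are $n$ of these coordinates, and conditioning on the data amounts to fixing them in the joint density. Hence
$$
\pi(d\mathbf s)=Z^{-1}p_\theta(\mathbf x)\,q_\psi(\mathbf y)\,\nu(d\theta)\,\mu(d\psi)\,\Lambda(d\mathbf x,d\mathbf y).\tag{2.9}
$$
Here $\Lambda$ is the sum over patterns of Lebesgue measure in the remaining, free, coordinates. It is carried by the pairs $(\mathbf x,\mathbf y)$ that have maxima $m_1,\dots,m_n$ and no value in common.

The constant $Z$ is positive by (ii). To see that it is finite, fix $\theta_0\in\Gamma_1$. The bound $\nu'_{\mathbf x}(\theta_0)\ge a$ says that
$$
\int p_\theta(\mathbf x)\,\nu(d\theta)\le p_{\theta_0}(\mathbf x)\,\nu'(\theta_0)/a,
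$$
and the right side is bounded on $[0,M]^n$. The same holds for $q_\psi$, and $\Lambda$ is finite.

By (2.9), the conditional law of $(\theta,\psi)$ given $(\mathbf x,\mathbf y)$ is $\nu_{\mathbf x}\otimes\mu_{\mathbf y}$. This is Step 0.

Next fix everything except $(x_i,y_i)$. By (2.1), up to a factor not depending on $x_i$, $p_\theta(\mathbf x)$ equals $A(\{x_i\})$ if $x_i$ repeats another $x_l$, and equals $\alpha'_\theta(x_i)$ if it does not. The analogous statement holds for $q_\psi(\mathbf y)$.

Consider pairs of the form $(m_i,z)$ with $z<m_i$. Under $\Lambda$, these are allowed only if $m_i$ is not among the other $y_l$. In that case $z$ is either a new free coordinate, carrying Lebesgue measure, or one of the distinct values among the other $y_l$, carrying counting measure. Such pairs therefore receive the measure $w\,\delta_{m_i}\otimes B|_{[0,m_i)}$, where

- $w=A(\{m_i\})$ if $m_i$ is among the other $x_l$;
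- $w=0$ if $m_i$ is among the other $y_l$;
- $w=\alpha'_\theta(m_i)$ if it is in neither list.

The first two cases exclude each other, because $\mathbf x$ and $\mathbf y$ share no value. In all three cases $w=u$ and $uB(\{m_i\})=0$, so we have obtained the first term of (2.2). By symmetry, pairs of the form $(z,m_i)$ give the second term. Thus Step $i$ also draws from a full conditional of $\pi$, and $\pi P=\pi$.

### 2.4. The sampler with the extra step

To speed up mixing, DHL adapt an idea of Bush and MacEachern (1996) and add the following step, whose kernel we call $R$. Consider each maximal group $G$ of indices with a common value of $x_i$. If $x_i=m_i$ for some $i\in G$, the group is left alone. Otherwise it is moved to a point drawn from $\alpha_\theta$ conditioned on $(0,\min_{i\in G}m_i)$. The groups in $\mathbf y$ are treated likewise, and all draws are independent. By (2.9), $R$ resamples the free coordinates given the pattern and $(\theta,\psi)$, so $\pi R=\pi$.

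DHL note that their coupling covers the chain in which this step is taken after every second cycle. The bound (2.8) also covers the chain in which it is taken after every cycle.

**COROLLARY 1.** *Under* (i)–(iii), *the bound* (2.3) *holds with $PR$ in place of $P$ and with $\lambda=\eta^2/3$.*

**PROOF.** Under $\rho_J$, each $y_l$ either equals $m_l$ and is alone in its group, or lies in $I_l$. The kernel $R$ fixes the values of the first kind and redraws those of the second from continuous distributions. So $J(\mathbf s')=\varnothing$ for $\rho_JR$-almost every $\mathbf s'$. Two applications of (2.8) give $(PR)^2(\mathbf s,\cdot)\ge\eta^2\rho_\varnothing R$, which is (2.4) for $PR$. $\square$
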